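\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newcommand{\dg}{\dagger}
\newcommand{\UN}{\mathcal{U}(N)}
\newcommand{\SUN}{\mathcal{SU}(N)}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{Dynamical symmetry and the number of traps\\ in quantum control landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the traps of the trace fidelity, with or without global phase, when the dynamical group $\G$ of an $N$-level quantum system has a fixed compact simple Lie algebra of rank $r$ and acts irreducibly with a large highest weight $\lambda$. For a reachable target gate, the number of families of traps has exact order $|\lambda|^r$. We prove this for all large $\lambda$ in the classical types, and in the exceptional types when the nonzero coordinates of $\lambda$ are comparable, hence along every ray $k\lambda$ in every type. Under the same assumptions, a positive proportion of the initial gates cannot be improved beyond fidelity $O(1/N)$ by any continuous ascent. For a Haar random target in $\UN$ and in every type, the order is $|\lambda|^{\dim\G}$ with probability tending to one.
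\end{abstract}

\section{Introduction}

The success of local search in quantum control was attributed in \cite{RHR} to the absence of sub-optimal local maxima for controllable systems. This explanation has known limits, see \cite{PT}, \cite{FS}. In particular, the trace fidelity has traps on $\SUN$, as observed in \cite{FS}, and the analysis of its critical points in \cite{BCC} shows that they occur exactly for $N\geq5$. Much less is known when a dynamical symmetry confines the evolution to a proper subgroup of $\SUN$. Wu, Hsieh, and Rabitz \cite{WHR} found $\lfloor j\rfloor$ traps for a spin $j$ and plotted several examples for $\mathcal{SU}(3)$. They concluded that such landscapes should become more rugged as the representation grows, and still more rugged when the target is not reachable. Our objective is to prove these two predictions in a quantitative form, with sharp exponents and in arbitrary rank.

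Consider the Schr\"odinger equation
\begin{equation}\label{control}
\imath\hbar\dot U(t)=\Big(H_0+\sum_{i=1}^m u_i(t)H_i\Big)U(t),\qquad U(0)=\mathbb I_N,
\end{equation}
with traceless Hermitian $H_i$ and controls $\bar u\in L^2([0,T],\R^m)$. We assume that $\imath H_0,\dots,\imath H_m$ generate a simple Lie algebra $\mathfrak g$ of rank $r$, which acts irreducibly on $\mathbb C^N$ with highest weight $\lambda=\sum_i\lambda_i\varpi_i$. The corresponding compact group $\G\subset\SUN$ is the \textbf{dynamical group}. The endpoint map $\mathrm{End}(\bar u)=U_{\bar u}(T)$ is continuous, and it is onto $\G$ for large $T$, see \cite{JS}.

For a target gate $A\in\UN$, the \textbf{trace fidelity} and the \textbf{quantum control landscape} are
$$f:\G\to\R,\quad f(S)=\frac1N\,\varphi\big(\tr(A^\dg S)\big),\qquad J=f\circ\mathrm{End}.$$
Here $\varphi(z)=\re z$, as in \cite{BCC}, or $\varphi(z)=|z|$, as in \cite{WHR}. A \textbf{trap} is a local maximum which is not global, and an \textbf{ascent} is a continuous path along which the function does not decrease. Traps may come in continuous families. We therefore denote by $\nu(f)$ the number of connected components of the critical set\footnote{For $\varphi(z)=|z|$ we use the critical set of the analytic function $f^2$.} which contain a trap.

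For $A\in\G$ the problem is to count the local maxima of an irreducible character. Extreme values of particular characters are determined in \cite{Serre} and \cite{GGR}. High frequency alone does not produce many maxima. Laplace eigenfunctions can have a bounded number of critical points \cite{JN}. On $\G$ itself, the matrix coefficient of a highest weight vector for $k\lambda$ is the $k$-th power of the one for $\lambda$, so the local maxima of its modulus do not depend on $k$. Moreover, complex characters have no nodal domains to be counted.

The main difficulty is that a rapidly oscillating character could form long ridges instead of separate summits. We exclude this on a set of positive measure, by a convexity argument which turns reflections of the Weyl group into barriers.
\medskip

In this paper we prove that, for fixed $\mathfrak g$ and large $|\lambda|$,
$$\nu(f)\asymp|\lambda|^{r}\quad\text{for }A\in\G,\qquad\qquad \nu(f)\asymp|\lambda|^{\dim\G}\quad\text{for most }A\in\UN.$$
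The first estimate (Theorem \ref{main}) is the main result. It holds without restriction on the direction of $\lambda$ when $\mathfrak g$ is classical. For the five exceptional algebras we assume that each $\lambda_i$ is either zero or at least a fixed fraction of $|\lambda|$, and we leave the other weights open. The second estimate (Theorem \ref{random}) holds in every type, with Haar probability tending to one. For example, $k$ bosons in $n$ modes under linear optics have of the order of $k^{n-1}$ families of traps for a reachable target and $k^{n^2-1}$ for a typical one. The constants in the lower bounds come from compactness arguments and are not explicit.

\section{Optimization of alternating exponential sums}

We begin with the optimization problem which describes a character at the scale of its wavelength. A \textbf{peak} of a continuous function $g$ is a relatively compact open set $\Omega$ with $\sup_\Omega g>\max_{\partial\Omega}g$. A peak contains a local maximum and persists under uniformly small perturbations of $g$.

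Let $\Psi$ be a root system spanning a Euclidean space $\ft$, with Weyl group $W_\Psi$. We suppose that $\Psi$ has type $B_n$, $C_n$ or $D_n$, or is a product of one or more systems of type $A$. Fix $\mu_0\in\ft$ with nonzero projection on every irreducible component, and consider the Macdonald space \cite{Mac}
$$E=\mathrm{span}_\R\{\pi_{\mu_0}\circ w\mid w\in W_\Psi\},\qquad \pi_{\mu}(\theta)=\prod_{\alpha\in\Psi^+,\ \alpha\perp\mu}(\alpha,\theta).$$
We study finite sums $u(y,\theta)=\sum_\mu u_\mu(\theta)e^{\imath(\mu,y)}$ on $\ft\times\ft$ such that
\begin{equation}\label{hyp}
u_\mu\in E\otimes\mathbb C,\qquad u(wy,w\theta)=\sgn(w)u(y,\theta)\ \ (w\in W_\Psi),\qquad \re u\not\equiv0.
\end{equation}
In this section $\varphi(z)=\max_{\gamma\in\Gamma}\re(\gamma z)$, where $\Gamma$ is $\{1\}$, $\{-1\}$ or the unit circle.

\begin{thm}\label{peak}
Assume \eqref{hyp}. In type $D_n$, assume also that the coordinates of $\mu_0$ do not all have the same absolute value. Then there is $\theta$ in the open positive chamber of $\Psi$ such that $y\mapsto\varphi(u(y,\theta))$ has a peak.
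\end{thm}

\subsection{Barriers associated with roots}

Let $W_\Psi$ act on $E$ by $(wF)(\theta)=\sgn(w)F(w^{-1}\theta)$, and on $E^*$ by duality. The closure $\mathcal C$ of $\{\re(\gamma u(y,\cdot))\mid y\in\ft,\ \gamma\in\Gamma\}$ is a compact invariant subset of $E$, different from $\{0\}$. For $\delta\in E^*$ put
$$h(\delta)=\max_{F\in\mathcal C}\delta(F),\qquad C(\delta)=\{F\in\mathcal C\mid\delta(F)=h(\delta)\}.$$
The function $h$ is convex, positively homogeneous and invariant. We call a root $\alpha$ \textbf{good} at $\delta$ if $C(\delta)\cap s_\alpha C(\delta)=\emptyset$. This is equivalent to
$$h(\delta+s_\alpha\delta)<2h(\delta),$$
so it is an open condition on $\delta$. It holds whenever $s_\alpha\delta=-\delta$ and $h(\delta)>0$.

\begin{lem}\label{barrier}
Let $\delta$ be a positive multiple of the evaluation at $\theta$. If the good roots at $\delta$ span $\ft$, then $g(y)=\varphi(u(y,\theta))$ has a peak.
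\end{lem}

\begin{proof}
We may take $\delta$ to be the evaluation, so that $\sup g=h(\delta)$. If $(\alpha,y)=0$, the polynomials $\re(\gamma u(y,\cdot))$ are fixed by $s_\alpha$, hence $g(y)\le\frac12h(\delta+s_\alpha\delta)$. Thus, for some $\kappa>0$, we have $g\le h(\delta)-3\kappa$ on $\alpha^\perp$ for every good $\alpha$.

An exponential sum is almost periodic: the vectors $\tau$ with $\sup|g(\cdot+\tau)-g|<\kappa$ meet every ball of some fixed radius. Consequently, $g\le h(\delta)-2\kappa$ on hyperplanes $(\alpha,y)=t$ with $t$ arbitrarily large of either sign. Choose a basis of good roots and a point where $g>h(\delta)-\kappa$. These hyperplanes enclose the point in a parallelepiped, which is a peak.
\end{proof}

\subsection{Construction of good roots}

We use the usual coordinates $\theta_1,\dots,\theta_n$, arranged so that $0<\theta_1<\dots<\theta_n$ lies in the positive chamber. In type $A$ they are taken modulo a common translation. For a product we use the notation below in each factor.

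Group the coordinates of $\mu_0$ into \emph{blocks} of equal values (type $A$) or of equal nonzero absolute values (other types). A block of size $k$ contributes to $\pi_{\mu_0}$ a Vandermonde determinant with exponents $0,1,\dots,k-1$, up to signs of the variables. Outside type $A$, the $z$ zero coordinates contribute an alternating determinant, the \emph{zero factor}. Its exponents are $1,3,\dots,2z-1$ in types $B$, $C$ and $0,2,\dots,2z-2$ in type $D$.

Let $0=a_1\le\dots\le a_n$ be the list of all these exponents. Every monomial occurring in $E$ is $\theta^b$, with $b$ a rearrangement of $a$. Write $[b]\in E^*$ for the coefficient of $\theta^b$. With $\eps_i=\theta_i/\theta_{i+1}$, the functional $F\mapsto F(\theta)/\theta^a$ is
\begin{equation}\label{delta}
\delta(\eps)=\sum_b\Big(\prod_{i<n}\eps_i^{k_i(b)}\Big)[b],\qquad k_i(b)=\sum_{j\le i}(b_j-a_j)\ge0.
\end{equation}
This is a polynomial in $\eps$. We put $\delta_0=\delta(0)=[a]$ and note that $\sigma\delta_0=\sgn(\sigma)[\sigma a]$ for every permutation $\sigma$.

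These functionals span $E^*$, so $\delta_0$ does not vanish identically on $\mathcal C$. Also $\sum_w wF=0$ for $F\in E$, since this sum is an alternating polynomial of degree less than $|\Psi^+|$. It follows that $h(\delta_0)>0$. Hence the following roots, whose reflections change the sign of $\delta_0$, are good at and near $\delta_0$:
\begin{equation}\label{free}
e_{i+1}-e_i\ \text{ if }a_i=a_{i+1};\qquad e_1\text{ or }2e_1\ \text{ in types }B,C;\qquad e_1+e_2\ \text{ in type }D,\text{ if }a_2=0.
\end{equation}

Call an interval $I=\{q,\dots,q+p\}$, $p\ge1$, \emph{admissible} if $a$ is strictly increasing on $I$ and $\delta_0$ is fixed by the permutations of $I\setminus\{q\}$. Denote by $S_I$ the permutation group of $I$ and by $\ft_I$ the span of the $e_i-e_j$ with $i,j\in I$.

\begin{lem}\label{interval}
Let $I$ be admissible and let $\delta=\delta(\eps)$, where $\eps_i=0$ for $q-1\le i\le q+p$. At least one of the following holds.
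\begin{enumerate}[(a)]
\item There are arbitrarily small positive values of $\eps_q,\dots,\eps_{q+p-1}$ for which, with the other $\eps_i$ unchanged, the span of the good roots contains $\ft_I$.
\item The set $C(\delta)$ is $S_I$-invariant.
\end{enumerate}
In case (b), if some good root at $\delta$ is not fixed by $S_I$, then the span of the good roots at $\delta$ contains $\ft_I$.
\end{lem}

\begin{proof}
The equality $k_i(b)=0$ means that $b_1,\dots,b_i$ is a rearrangement of $a_1,\dots,a_i$. Thus $\delta$ is a combination of translates of $\delta_0$ by permutations fixing $I$ pointwise. It is therefore fixed by the permutations of $I\setminus\{q\}$, and $S_I$ permutes the functionals $v_i=(q\ i)\delta$, $i\in I$, according to their indices. When we switch on $\eps_I=(\eps_q,\dots,\eps_{q+p-1})$, formula \eqref{delta} gives the functional
$$\delta^c=\sum_{i\in I}c_iv_i,\qquad c_i=\sum_{\sigma\in S_I,\ \sigma(q)=i}\sgn(\sigma)\prod_j\eps_j^{k_j(\sigma a)}.$$
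In each $c_i$, the monomial obtained by keeping $a_{q+1},\dots,a_{q+p}$ in increasing order divides all the others. Hence
$$c_{q+k}=(-1)^k\prod_{j=q}^{q+k-1}\eps_j^{\,a_{j+1}-a_q}\,\big(1+O(|\eps_I|)\big),\qquad 0\le k\le p.$$
For small positive $\eps_I$ the $c_i$ are distinct and $\sum_{i\ne q}c_i<0<\sum_ic_i$. Moreover, $\eps_I\mapsto(c_i/c_q)_{i\neq q}$ is a local diffeomorphism, because its logarithmic Jacobian is close to an invertible triangular matrix.

The function $c\mapsto h(\delta^c)$ is convex and homogeneous, hence differentiable on almost every ray. Choose $\eps_I$ arbitrarily small such that it is differentiable at $c$. Then the numbers $x_i=v_i(F)$ are the same for all $F\in C(\delta^c)$, since they form the gradient. We have
$$\big((i\ j)\delta^c\big)(F)=h(\delta^c)-(c_i-c_j)(x_i-x_j),$$
so $e_i-e_j$ is good at $\delta^c$ whenever $x_i\ne x_j$. If the $x_i$ are not all equal, these pairs form a connected graph on $I$ and the corresponding roots span $\ft_I$.

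If (a) fails, the $x_i$ are therefore all equal for some such $c$, and $h(\delta^c)\le h(\delta)\sum_ic_i$. Averaging $\delta^c$ over the permutations of $I\setminus\{q\}$ does not increase $h$. It replaces the $c_i$, $i\ne q$, by their mean $\bar c<0$. For every $F\in C(\delta)$ we obtain
$$c_qh(\delta)+\bar c\sum_{i\ne q}v_i(F)\le h(\delta)\,(c_q+p\bar c).$$
Since $v_i(F)\le h(\delta)$, this forces $v_i(F)=h(\delta)$ for all $i$. Thus $(q\ i)F\in C(\delta)$, which proves (b).

In case (b) the set of good roots at $\delta$ is $S_I$-invariant. If $(i\ j)$ moves a good root $\alpha$, the span of this set contains $\alpha-(i\ j)\alpha$, a nonzero multiple of $e_i-e_j$. By invariance it contains $\ft_I$.
\end{proof}

\begin{lem}\label{gap}
In types $B$, $C$, $D$, let $a_{i+1}=a_i+1$, and let $\eps$ be sufficiently close to $0$, with $\eps_i=0$. Then $\eps_i$ can be given an arbitrarily small nonnegative value for which one of $e_{i+1}\pm e_i$ is good.
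\end{lem}

\begin{proof}
Let $s$ and $s'$ be the reflections in $e_{i+1}-e_i$ and $e_{i+1}+e_i$. Replacing $\eps_i$ by $t$ changes $\delta=\delta(\eps)$ into $\delta^t=\delta+t\delta'+O(t^2)$. At $\eps=0$ we have $\delta'=[sa]=-s\delta_0=s'\delta_0$, the last equality because $a_i+a_{i+1}$ is odd. For small $\eps$, both $|\delta'+s\delta|$ and $|\delta'-s'\delta|$ are thus less than $h(\delta)/2$ on $\mathcal C$.

Suppose that $e_{i+1}+e_i$ is not good at $\delta$. Some $F\in C(\delta)$ then has $(s'\delta)(F)=h(\delta)$, hence $\delta'(F)>0$. Therefore $h(\delta^t)>h(\delta)$ for small $t>0$.

If $e_{i+1}-e_i$ is not good at $\delta^t$, some $F_t\in C(\delta^t)$ has $(s\delta^t)(F_t)=h(\delta^t)$. For small $t$ this gives $\delta'(F_t)<-h(\delta)/3$, hence $h(\delta^t)\le h(\delta)-th(\delta)/3+O(t^2)$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{peak}]
By openness and Lemma \ref{barrier}, it is enough to find small $\eps_i\ge0$ for which the good roots span $\ft$. We start from $\eps=0$ and make finitely many changes, each so small that all the roots already good remain good.
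\medskip

{\bf I. Products of type $A$.} In each factor, the multiplicities of $0,1,2,\dots$ in $a$ are nonincreasing. The exponent $0$ is repeated, since there are at least two blocks. For every $q$ with $a_{q-1}=a_q<a_{q+1}$, put $I_q=\{q,q+1\}$ if $a_{q+1}$ is repeated, and $I_q=\{q,\dots,n\}$ otherwise. These intervals are disjoint, and every pair $\{i,i+1\}$ with $a_i<a_{i+1}$ lies in one of them.

They are also admissible. This is clear for the pairs. In the other case, the exponents $a_{q+1},\dots,a_n$ come only from the largest block. If a polynomial $\pi_{\mu_0}\circ w$ contains a monomial with these exponents on $\theta_{q+1},\dots,\theta_n$, in any order, then it is alternating in these variables. Hence their permutations fix $\delta_0$.

Apply Lemma \ref{interval} to the $I_q$ in turn. The root $e_q-e_{q-1}$ is good by \eqref{free} and is not fixed by $S_{I_q}$, so either alternative puts $\ft_{I_q}$ in the span. Together with \eqref{free}, this gives all $e_{i+1}-e_i$.
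\medskip

{\bf II. Types $B$, $C$, $D$.} The gaps $a_{i+1}-a_i$ are at most $2$. Suppose that a gap $2$ occurs, for the first time at $i=j$. Then $a_j,\dots,a_n$ are exponents of the zero factor, $a_{j+1},\dots,a_n$ come from no other factor, and $j\ge2$. Put $q=j$ if $a_{j-1}=a_j$, and $q=j-1$ otherwise. In both cases $a_{q+1},\dots,a_n$ come only from the zero factor, so $I=\{q,\dots,n\}$ is admissible as above.

Apply Lemma \ref{interval} at $\delta_0$. In alternative (b) we need a good root not fixed by $S_I$. If $q=j$, take $e_q-e_{q-1}$. If $q=j-1$, then $a_{q+1}=a_q+1$. With $s,s'$ as in Lemma \ref{gap} for $i=q$, alternative (b) gives $s'\delta_0=-s\delta_0=-h(\delta_0)$ on $C(\delta_0)$. Thus $e_q+e_{q+1}$ is good, and $S_I$ moves it because $|I|\ge3$. In all cases the span now contains $\ft_I$.

Next apply Lemma \ref{gap} to each remaining gap $1$. The span then contains one of $e_{i+1}\pm e_i$ for every $i$. By \eqref{free} it also contains $e_1$ in types $B$ and $C$. In type $D$ the hypothesis on $\mu_0$ gives $a_2=0$, so it contains both $e_2\pm e_1$. Hence the span is $\ft$.
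\end{proof}

\section{The trace fidelity problem on the dynamical group}

Let $\ft$ be a Cartan subalgebra of $\mathfrak g$, identified with its dual by an invariant scalar product. Denote by $\Phi$ the roots, by $W$ the Weyl group and by $\rho$ the half sum of the positive roots. Put $P=|\Phi^+|$ and $\ell=\lambda+\rho$. Weyl's formula for $\chi(S)=\tr S$ reads
\begin{equation}\label{weyl}
\chi(\exp\theta)=\frac{\imath^{-P}}{D(\theta)}\sum_{w\in W}\sgn(w)e^{\imath(w\ell,\theta)},\qquad D(\theta)=\prod_{\alpha>0}2\sin\frac{(\alpha,\theta)}2.
\end{equation}
An analytic function on $\G$ is constant on each component of its critical set. The component through a highest point of a peak thus stays inside that peak. Consequently, $\nu(f)$ is at least the size of any family of disjoint peaks on which $f$ stays below its global maximum.

\subsection{Kinematic traps when the target matrix $A$ is from $\G$}

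\begin{thm}\label{main}
Fix $\mathfrak g$. If $\mathfrak g$ is exceptional, fix also $\epsilon_0>0$ and consider only weights for which every $\lambda_i$ is either $0$ or at least $\epsilon_0|\lambda|$. There are $c,C>0$ such that, for all sufficiently large $|\lambda|$, all $A\in\G$ and both fidelities:
\begin{enumerate}[(i)]
\item $c|\lambda|^r\le\nu(f)\le C|\lambda|^r$, and $f$ has at least $c|\lambda|^r$ disjoint peaks on which $|f|\le C/N$;
\item there is a subset of $\G$ of Haar probability at least $c$ from which no ascent reaches a fidelity greater than $C/N$.
\end{enumerate}
\end{thm}

\begin{proof}
By left translation we may take $A=\mathbb I_N$, so that $f=\varphi(\chi)/N$ and $\max f=1$.
\medskip

{\bf I. The upper bound.} At a point of the maximal torus, the gradient of a class function is tangent to the torus. Conjugacy classes are connected and meet the torus, so it suffices to count the components of the critical set on the torus. There we have a trigonometric polynomial of degree $O(|\lambda|)$ in $r$ angles. Cover the torus by finitely many closed boxes, with tangents of half angles as coordinates. In each box the critical set is given by a bounded number of polynomial equations and non-strict inequalities of degree $O(|\lambda|)$. By Milnor's bound \cite{Milnor}, such a subset of $\R^r$ has $O(|\lambda|^r)$ components.
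\medskip

{\bf II. Recurrence of the phases.} Arguing by contradiction, it is enough to prove the remaining assertions, with some constants, along a subsequence of any given sequence of allowed weights tending to infinity. Write $\ell_k$ for the shifted weights. We may assume that $\ell_k/|\ell_k|\to\xi$, a dominant unit vector. In the exceptional case we also assume that the set of zero coordinates of $\ell_k-\rho$ is constant. It is then the set of zero coordinates of $\xi$.

Regard $\ell_k$ as a vector in $\Z^r$. By a diagonal argument, we may assume that each integer affine form $m_0+m\cdot\ell$ either vanishes at $\ell_k$ for all large $k$, or is nonzero there for all large $k$. The forms of the first kind make up a subgroup $M\subset\Z^{1+r}$. Let $K\subset(\R/2\pi\Z)^{1+r}$ be its annihilator. Comparing Fourier coefficients, we see that the law of $(t,t\ell_k)$, for uniform $t\in\R/2\pi\Z$, converges to the Haar measure of $K$. As $M$ is finitely generated, we can fix a term $\eta=\ell_{k_0}$ at which all the forms in $M$ vanish. Then $(t,t\eta)\in K$ for every $t$.

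Write $\theta=\sum_jt_j\alpha_j^\vee$ in the basis of simple coroots. The $r$ points $(t_j,t_j\ell)$ determine continuously all the phases $e^{\imath(w\ell,\theta)}$, and they are independent for uniform $\theta$. Nonempty open subsets of $K^r$ have positive measure. Hence, for every $\theta^0\in\ft$ and $\kappa>0$, the sets
\begin{equation}\label{Xk}
X_k=\big\{\theta\ \big|\ |\theta-\theta^0|<\kappa,\ \ |e^{\imath(w\ell_k,\theta)}-e^{\imath(w\eta,\theta^0)}|<\kappa\ \text{ for all }w\in W\big\}
\end{equation}
have measure bounded below by a positive constant for large $k$.

We introduce the model function
$$V(y,\theta)=\imath^{-P}\sum_{w\in W}\sgn(w)e^{\imath(w\xi,y)+\imath(w\eta,\theta)}=\sum_{\mu\in W\xi}V_\mu(\theta)e^{\imath(\mu,y)}.$$
In the next two steps we find $\theta^0$ such that
\begin{equation}\label{goal}
D(\theta^0)\ne0\quad\text{and}\quad g(y)=\varphi\big(V(y,\theta^0)/D(\theta^0)\big)\ \text{ has a peak.}
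\end{equation}

{\bf III. Classical types.} Take $\Psi=\Phi$, $\mu_0=\xi$ and $d=\deg\pi_\xi$. Weyl's formula for the centralizer of $\xi$, whose Weyl group is the stabilizer $W_\xi$, gives
$$\sum_{v\in W_\xi}\sgn(v)e^{\imath(v\eta,\theta)}=b\,\imath^d\pi_\xi(\theta)+O(|\theta|^{d+1}),$$
where $b>0$ is the dimension of a representation. Therefore $t^{-d}V(y,t\theta)\to u(y,\theta)$ as $t\to0^+$, uniformly in $y$, where for $\mu=w\xi$
\begin{equation}\label{umu}
u_\mu(\theta)=b\,\imath^{d-P}\sgn(w)\pi_\xi(w^{-1}\theta)=b\,\frac{\prod_{\alpha>0}(\alpha,\theta)}{\prod_{(\alpha,\mu)>0}\imath(\alpha,\theta)}.
\end{equation}
If $-\mu\in W\xi$, then $u_{-\mu}=\overline{u_\mu}$. Thus no frequency cancels in $\re u$, and \eqref{hyp} holds. Theorem \ref{peak} gives $\theta$ in the positive chamber for which $\varphi(u(\cdot,\theta))$ has a peak. Since $D(t\theta)>0$ for small $t>0$, the point $\theta^0=t\theta$ satisfies \eqref{goal}.

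It remains to find $\theta$ in the case excluded from Theorem \ref{peak}. There $\Phi=D_n$ with $n\geq4$, $a=(0,1,\dots,n-1)$, and $W\xi$ consists of the vectors $s\sigma$, where $s>0$ is fixed and $\sigma\in\{\pm1\}^n$ has a fixed product. Taking for $w$ the even sign changes in \eqref{umu}, we find that $\delta_0(u(y,\cdot))$ is a multiple of $\sum_\sigma\prod_j\sigma_j^{j-1}e^{\imath s\sigma_jy_j}$. With $x_j=sy_j+(j-1)\pi/2$, this gives
$$\delta_0(u(y,\cdot))=b_1\prod_j\cos x_j+b_2\prod_j\sin x_j$$
for some constants $b_1,b_2$. The maximum of $\varphi$ of this expression is $\max_{\gamma,i}|\re(\gamma b_i)|=h(\delta_0)>0$. On the hyperplanes $x_j\in\pi/4+\pi\Z$ its value is at most $h(\delta_0)/\sqrt2$. So it has a peak, which persists when $\delta_0$ is replaced by $\delta(\eps)$ with small positive $\eps_i$.
\medskip

{\bf IV. Exceptional types.} Now $\zeta=\eta-\rho$ is fixed by $W_\xi$. The denominator formula for $W_\xi$ gives, for $\mu=w\xi$,
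\begin{equation}\label{Vmu}
V_\mu(\theta)=\frac{D(\theta)\,e^{\imath(w\zeta,\theta)}}{\prod_{(\alpha,\mu)>0}\big(1-e^{-\imath(\alpha,\theta)}\big)}.
\end{equation}
This equals $\prod_{\alpha>0,\,\alpha\perp\mu}\sin\frac{(\alpha,\theta)}2$ times a nowhere vanishing function.

We expand at a vertex $\theta_*$ of the alcove instead of the origin. Take $\theta_*$, the product $\Psi$ of systems of type $A$, and the numbers $m_j$ from Lemma \ref{vertex}. Let $m$ be the minimum considered there and let $\mu_0$ be a minimizer. If $\theta^{(j)}$ denote the components of $\theta$ along the factors of $\Psi$, then, as $t\to0^+$,
$$t^{-m}V\Big(y,\theta_*+\sum_jt^{m_j}\theta^{(j)}\Big)\longrightarrow u(y,\theta)=\sum_{\mu\text{ minimizer}}b_\mu\pi_\mu(\theta)e^{\imath(\mu,y)},\qquad b_\mu\ne0,$$
uniformly in $y$. All the minimizers have the same block sizes, so $\pi_\mu\in E$. The symmetry in \eqref{hyp} holds because $\eta$ is a weight and $W_\Psi$ fixes $\theta_*$ modulo $2\pi$ times the coroot lattice.

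To see that $\re u\not\equiv0$, let $\mu=w\xi$ be a minimizer. Its frequency can cancel only if $-\mu=w'\xi$ for some $w'\in W$. In that case \eqref{Vmu} gives $V_{-\mu}=e^{\imath(w\zeta+w'\zeta,\theta)}\overline{V_\mu}$, so cancellation requires
$$e^{\imath(w\zeta+w'\zeta,\theta_*)}=-1.$$
Outside type $E_6$ we can take $w'=-w$, and the exponential is $1$. In type $E_6$, if $\theta_*=2\pi\varpi_4^\vee/3$, it is a cube root of unity, since $\varpi_4^\vee$ lies in the coroot lattice. Otherwise $\theta_*=\pi\varpi_2^\vee$ and $\xi$ is a minimizer. We then take $w=1$ and $w'=w_0$, the longest element, and the exponential is $1$ because $w_0\theta_*=-\theta_*$.

Thus \eqref{hyp} holds. The function $D(\theta_*+\theta)$ has a constant sign for small $\theta$ in the open positive chamber of $\Psi$. Theorem \ref{peak}, applied to $\varphi(\pm z)$ with this sign, gives \eqref{goal} for small $t$.
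\medskip

{\bf V. Counting.} Let $\Omega$ be a peak of $g$. Choose a closed ball $\Omega'\subset\Omega$ on which $g>\max_{\partial\Omega}g$. By \eqref{weyl} and \eqref{Xk}, for small $\kappa$, large $k$ and all $\theta\in X_k$, the function $y\mapsto Nf(\exp(\theta+y/|\ell_k|))$ is as close to $g$ on $\overline\Omega$ as we wish. In particular, its minimum on $\Omega'$ exceeds its maximum on $\partial\Omega$.

The map from $\ft$ to the space of conjugacy classes of $\G$ is continuous and open. So the union of the classes meeting $\exp(\theta+\Omega/|\ell_k|)$ is a peak of $f$, on which $|f|\le2|W|/(N|D(\theta^0)|)$. Each such peak meets only those whose parameters $\theta$ lie in a set of measure $O(|\ell_k|^{-r})$. A greedy choice in $X_k$ thus produces at least $c|\ell_k|^r$ disjoint peaks. As $N\to\infty$, this proves (i).

The density $D^2$ in Weyl's integration formula is bounded below near $\theta^0$. Hence the classes meeting the chosen sets $\exp(\theta+\Omega'/|\ell_k|)$ have total Haar probability bounded below. An ascent starting in one of them cannot cross the boundary of its peak, which proves (ii).
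\end{proof}

For the phase-insensitive fidelity and weights which avoid linear relations, failure is the rule.

\begin{prop}\label{generic}
Let $\mathfrak g$ be of any type, $A\in\G$ and $\varphi(z)=|z|$. Consider a sequence of highest weights on which every nonzero integer affine form vanishes only finitely often, and let $L_k\to\infty$. The Haar probability of the gates from which some ascent reaches the fidelity $L_k/N$ tends to zero.
\end{prop}

\begin{proof}
Take $A=\mathbb I_N$ and let $Q_k(\theta)$ be the sum in \eqref{weyl}. In step II the group $K$ is now the whole torus. The sum $Q_k$ is the pull-back of a fixed nonzero trigonometric polynomial on $K^r$, whose zero set is null. Given $p>0$, there is thus $\kappa>0$ such that, for large $k$, we have $|Q_k|\ge\kappa$ and $|D|\ge\kappa$ outside a set of classes of probability $p$.

Suppose that all coordinates of $t\ell_k$ are within $\kappa'$ of $2\pi\Z$. On the hyperplane $(\alpha,\theta)=t$, the terms $w$ and $s_\alpha w$ of $Q_k$ cancel up to $O(\kappa')$, since their phases differ by $(w\ell_k,\alpha^\vee)t$. We fix $\kappa'$ so that $|Q_k|\le\kappa/2$ there. By the equidistribution of $(t,t\ell_k)$, the gaps in the set of these $t$ tend to zero.

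Every $\theta$ with $|Q_k|,|D|\ge\kappa$ therefore lies in a parallelepiped of diameter $o(1)$ on whose boundary $|Q_k|\le\kappa/2$. On it, $D$ varies by a factor $1+o(1)$. An ascent from $\exp\theta$ stays in the corresponding classes, where $f\le2|W|/(\kappa N)$. Since $p$ is arbitrary, the result follows.
\end{proof}

\subsection{Kinematic traps when the target matrix $A$ is random in $\UN$}

For a typical target the invariance under conjugation is lost, and the rank is replaced by the dimension. The proof adapts the barrier method of Nazarov and Sodin \cite{NS}. We use the following theorem from \cite{Meckes}: if $A$ is Haar distributed in $\UN$, then the law of $\re\tr(A^\dg B)$ converges in total variation, as $N\to\infty$, to the centered normal law of variance $1/2$, uniformly over the matrices $B$ with $\tr(B^\dg B)=N$.

\begin{thm}\label{random}
Fix $\mathfrak g$, of any type, and put $n=\dim\G$. There are $c,C>0$ such that, for both fidelities, $\nu(f)\le C|\lambda|^n$ for every $A\in\UN$, while for a Haar random $A$ the probability that $\nu(f)\ge c|\lambda|^n$ tends to one as $|\lambda|\to\infty$.
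\end{thm}

\begin{proof}
Choose a basis $Y_1,\dots,Y_n$ of $\mathfrak g$ consisting of conjugates of coroots. The group is covered by a bounded number of charts $S\prod_j\exp(t_jY_j)$. In each of them, $\tr(A^\dg\,\cdot\,)$ is a trigonometric polynomial of degree $O(|\lambda|)$. The upper bound follows as in step I.

Put $R=|\lambda|$. On the closed unit ball $\mathbb B\subset\mathfrak g$ define $Z_S(X)=\tr(A^\dg S\exp(X/R))$. The matrix $X/R$ has operator norm at most $|X|$, and $\mathbb E|\tr(A^\dg B)|^2=\tr(B^\dg B)/N$. So the derivatives of $Z_S$ of each order have bounded second moments, and by Sobolev embedding the laws of $Z_S$ are tight in $C(\mathbb B)$. The covariances are
$$\mathbb E\,Z_S(X)\overline{Z_{S'}(Y)}=\frac1N\,\chi\big(\exp(-Y/R)\,S'^{-1}S\exp(X/R)\big).$$
For $S=S'$ they have bounded derivatives of all orders, so they converge with their derivatives along subsequences. For independent Haar distributed $S,S'\in\G$ they have mean square $N^{-2}$, by orthogonality of characters. By \cite{Meckes} and the Cram\'er--Wold device, along such a subsequence $(Z_S,Z_{S'})$ converges in law to two independent copies of a circularly symmetric Gaussian field $Z$.

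Let $j(X)=\mathbb E\,Z(X)\overline{Z(0)}$. The Casimir eigenvalue $(\lambda,\lambda+2\rho)$ gives
$$|j|\le1,\qquad j(X)=1-\frac{|X|^2}{2n}+O(|X|^3),$$
uniformly over the possible limits. Hence, for a fixed small $s>0$, the function $j$ belongs to the open set
$$\mathcal O=\Big\{z\in C(\mathbb B)\ \Big|\ \sup|z|<2,\ \ \varphi(z(0))>\max_{|X|=s}\varphi(z(X))\Big\}.$$
The field $Z$ is the sum of $Z(0)j$ and an independent centered Gaussian field, so $j$ lies in the support of its law. Take a continuous $\psi:C(\mathbb B)\to[0,1]$ which is positive exactly on $\mathcal O$. Then $\mathbb E\psi(Z)>0$. The set of limit laws is compact, so $\mathbb E\psi(Z)\ge p>0$ with $p$ depending only on $\mathfrak g$.

By the asymptotic independence, the first two moments of $\int_\G\psi(Z_S)\,dS$ converge to $\mathbb E\psi(Z)$ and its square. Thus, with probability tending to one, $Z_S\in\mathcal O$ on a set of gates $S$ of measure at least $p/2$. Each such $S$ is the center of a peak of radius $s/R$ on which $f<2/N$, and we can select $cR^n$ disjoint ones. The same argument with the open set $\{\varphi(z(0))>2\}$ shows that $\max f>2/N$ with probability tending to one.
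\end{proof}

We collect the consequences for the control problem. They require no assumption on the rank of the endpoint map.

\begin{thm}
Assume that the endpoint map of \eqref{control} is onto $\G$.
\begin{enumerate}[(i)]
\item Under the hypotheses of Theorem \ref{main}, the landscape $J$ has at least $c|\lambda|^r$ traps of fidelity at most $C/N$, no two of which are joined by an ascent, although $\max J=1$.
\item For $\mathfrak g$ of any type and a Haar random target in $\UN$, with probability tending to one as $|\lambda|\to\infty$, the landscape $J$ has at least $c|\lambda|^{\dim\G}$ traps, no two of which are joined by an ascent.
\end{enumerate}
\end{thm}

\begin{proof}
For each of the disjoint peaks constructed above, choose a control which reaches a highest point of that peak. It is a local maximum of $J$ because $\mathrm{End}$ is continuous, and it is not global because $\mathrm{End}$ is onto. An ascent starting at this control is mapped to an ascent of $f$, which cannot leave the peak.
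\end{proof}

\appendix
\section{Appendix}

For a vertex $\theta_*$ of the fundamental alcove, $\Psi=\{\alpha\in\Phi\mid(\alpha,\theta_*)\in2\pi\Z\}$ is obtained by deleting a node of the extended Dynkin diagram \cite{BdS}. We number the nodes as in Bourbaki. Let $d_j(\mu)$ be the number of positive roots of the $j$-th factor of $\Psi$ which are orthogonal to $\mu$.

\begin{lem}\label{vertex}
Let $\Phi$ be exceptional and let $\xi\ne0$ be dominant. There are a vertex $\theta_*$, for which $\Psi$ is a product of systems of type $A$, and numbers $m_j>0$ with the following property: the minimizers of $\sum_jm_jd_j(\mu)$ on $W\xi$ all have the same block sizes and have nonzero projection on every factor. In type $E_6$, either $\theta_*=2\pi\varpi_4^\vee/3$, or $\theta_*=\pi\varpi_2^\vee$ and $\xi$ is a minimizer.
\end{lem}

\begin{proof}
Write the component of $\mu$ in a factor $A_{n-1}$ as $x\in\R^n$ with zero sum, so that $d_j$ counts the pairs of equal coordinates. Let $\omega_i$ be the projection of $e_i$. Subtracting a multiple of $\omega_i$ changes only $x_i$, up to a common translation. For $n\le5$, the number $d_j$ determines the block sizes. With such factors it suffices to exclude minimizers having a zero component, since a small generic change of the $m_j$ then makes the list $(d_j)$ unique. The roots and weights below come from the standard branching rules \cite{Slansky}.
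\medskip

{\bf $G_2$.} Take $\Psi=A_2$. There is only one factor.
\medskip

{\bf $F_4$.} Take $\Psi=2A_2$ and $m_1=m_2=1$. For all $i,j$ there is a root whose components are nonzero multiples of $\omega_i$ and $\omega_j$. If $\mu=(x,0)$, then $d_1+d_2\ge3$. Choose $i$ such that $x_i\neq0$ and the other two coordinates are distinct. Reflection in such a root makes both components nonzero, so that $d_1+d_2\le2$. The same applies to $(0,x)$.
\medskip

{\bf $E_8$.} Take $\Psi=2A_4$ and $m_1=m_2=1$. If $\mu=(x,0)$, reflect in a root $(\omega_i,\omega_1+\omega_2)$ with $x_i\ne0$. Then $d_2$ drops from $10$ to $4$, and $d_1$ grows by at most $4$. For $(0,x)$ use the roots $(\omega_1+\omega_2,-\omega_i)$.
\medskip

{\bf $E_7$.} Take $\Psi=2A_3+A_1$, with $A_1=\{\pm\alpha\}$, $m_1=m_2=1$ and $m_3$ large. Then $t=(\mu,\alpha^\vee)\ne0$ for every minimizer. Suppose that one $A_3$ component of $\mu$ is zero and the other is $x$.

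If $|x_i|\ne|t|/2$ for some $i$, reflect in $(\omega_i,\omega_1,\pm\alpha/2)$. The $A_1$ component stays nonzero, the count for the zero component drops from $6$ to $3$, and $x_i$ is replaced by $\mp t/2$. For one of the signs this creates at most one new pair of equal coordinates, contradicting minimality.

Otherwise $\mu$ is a multiple of $(\omega_i+\omega_j,0,\alpha/2)$, a weight of the $56$-dimensional representation. For this $\xi$ we take $\Psi=A_7$ instead. All $56$ weights then have block sizes $(6,2)$.
\medskip

{\bf $E_6$.} Take $\theta_*=2\pi\varpi_4^\vee/3$, so that $\Psi=3A_2$, and let all $m_j=1$. Suppose that $\mu=(x,-z,0)$ is a minimizer. When $x_i\ne z_j$, reflection in the root $(\omega_i,\omega_j,\omega_1)$ exchanges $x_i$ with $z_j$ and lowers $d_3$ from $3$ to $1$.

Assume that $z$ is not a rearrangement of $x$. If each triple has distinct entries, choose $z_j$ not occurring in $x$. The total then drops from $3$ to at most $2$. Otherwise the total is at least $4$. We exchange unequal entries, choosing a repeated entry in any triple which has one. Both new triples are nonconstant, so the total becomes at most $3$. In either case we contradict minimality.

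There remains the case $\mu=\sum_ix_i\nu_i$, where, after reordering, $\nu_i=(\omega_i,-\omega_i,0)$. These are three weights of a $27$-dimensional representation with zero sum, and every element of $W\xi$ is the same combination of some such triple. For this $\xi$ we take $\theta_*=\pi\varpi_2^\vee$, so that $\Psi=A_5+A_1$, and give the factor $A_1=\{\pm\alpha\}$ a large $m_j$. Here $\alpha$ is the highest root. A triple with zero sum which is not orthogonal to $\alpha$ has the form
$$(-\omega_a,\alpha/2),\qquad(-\omega_b,-\alpha/2),\qquad(\omega_a+\omega_b,0),\qquad a\neq b.$$
Hence every $\mu\in W\xi$ with $(\mu,\alpha)\ne0$ has, in $A_5$, block sizes $(4,1,1)$ if the $x_i$ are distinct and $(5,1)$ if they are not. These $\mu$ are exactly the minimizers, and $\xi$ is one of them.
\end{proof}

\end{document}
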